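# Computational Limits on Communication Rounds for Sparse Recovery in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) relies on local computation to save communication. This paper determines how many rounds local computation can save when heterogeneous clients recover the support of an $s$-sparse linear model. Each client has $n$ Gaussian samples, with $s^{1+\Omega(1)}\le n\le s^{2-\Omega(1)}$, and sends nearly linearly many bits in the dimension per round. We take polylogarithmically many clients and a sufficiently large polynomial dimension. With unlimited local computation, a constant number of rounds suffices. With a common covariate distribution, four rounds and polynomial time suffice. In contrast, under the planted clique conjecture, every polynomial-time protocol for heterogeneous clients needs $\Omega(\log s/\log\log s)$ rounds, whatever the form of its messages. A method that sends one gradient per round matches this up to the factor $\log\log s$. The proof hides each true correlation among more decoys than the clients can communicate, and shows that efficient algorithms cannot notice the decoys.

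## 1. Introduction

In Federated Learning (FL), a model is trained on data that remain with $K$ clients (McMahan et al., 2017). Communication rounds are expensive, so clients do substantial work between them. An important task in this setting is statistical recovery, where an unknown structured parameter is estimated from local samples. Its basic example is sparse linear regression, in which client $k$ holds $n$ observations from
$$
y=x^\top w^*+\varepsilon,\qquad x\sim N(0,\Sigma_k),\qquad w^*\in\mathbb R^p,\quad \|w^*\|_0\le s. \tag{1}
$$

Bao et al. (2022) stressed that recovery in FL must be efficient in computation, samples and communication at once, and that the clients' distributions differ. Their algorithm MC-FedDA reaches the centralized $\ell_2$ error with $\tilde O(\sqrt{TK})$ rounds, where $T$ counts local steps. It also recovers the support in their experiments. This raises the question of how far better local computation could reduce the number of rounds.

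When $n\gtrsim Ks^2\log p$, one round of averaging debiased Lasso estimators suffices (Lee et al., 2017). The conditions of Bao et al. need only $n\gtrsim s\log p$. We show that for $n$ between $s$ and $s^2$, the round complexity of support recovery depends on the clients' running time. No information-theoretic argument can prove the lower bound, because it is false for exponential-time clients. No reduction to the centralized problem can prove it either, because that problem is easy.

**Table 1.** Rounds needed with $\tilde O(p)$ bits per message. The last four rows refer to the regime of Corollary 3.1.

| Reference | Clients | Time | Goal | Rounds |
|---|---|---|---|---|
| Lee et al. (2017), $n\gtrsim Ks^2\log p$ | identical | polynomial | $\ell_\infty$ error | $1$ |
| Wang et al. (2017), $n\gtrsim s^2\log p$ | identical | polynomial | $\ell_2$ error | $O(\log K)$ |
| Bao et al. (2022) | heterogeneous | polynomial | $\ell_2$ error | $\tilde O(\sqrt{TK})$ |
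| Theorem 2.1(a) | heterogeneous | polynomial | support | $O(\log s)$ |
| Theorem 2.1(b) | heterogeneous | unlimited | support | $O(1)$ |
| Theorem 2.1(c) | identical | polynomial | support | $4$ |
| **Theorem 3.1** | heterogeneous | polynomial | support | $\Omega(\log s/\log\log s)$ |

Table 1 compares these results, and Appendix A discusses further related work. Our contributions are as follows.

1. We derive a round lower bound for all efficient protocols from the planted clique conjecture. It holds for Gaussian designs with condition number $1+o(1)$ and a common regression vector.
2. We show that the bound is nearly tight, and that it disappears if either efficiency or heterogeneity is dropped.
3. We show that more than $p$ sparse correlations can be added to a $p$-dimensional Gaussian sample without an efficient test noticing. This reduces a question about efficient protocols to one in ordinary communication complexity.

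**Notations.** We write $N=nK$ and $\ell=\log s$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $A_i$ is column $i$ of $A$. A *standard* matrix has independent $N(0,1)$ entries. We identify a set with its indicator vector. Limits are taken as $s\to\infty$. A quantity is *negligible* if it is $s^{-\omega(1)}$, and "w.o.p." means outside an event of negligible probability.

## 2. Federated Support Recovery

**Assumption 1.** All samples are independent and follow (1), with noise $N(0,\sigma_k^2)$ on client $k$. The unknown parameters satisfy $I\preceq\Sigma_k\preceq5I$, $\sigma_k\le1$ and $\|w^*\|\le1$. Moreover, $|w_j^*|\ge\beta$ for every $j$ in the support $S$ of $w^*$.

**Definition 1.** In each round of a *protocol*, all clients simultaneously broadcast $B$ bits each. A message may depend on the sender's data, all earlier messages and random coins. After $R$ rounds, the server computes a set $\widehat S$ from the messages. The protocol is *efficient* if all these maps are circuits of size $p^{O(1)}$ reading finitely many bits of each data entry.

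### 2.1 Federated Screening

Our baseline adapts iterative screening (Fan and Lv, 2008). Each round uses a fresh batch of local samples.

**Algorithm 1** (FedScreen)

1. Set $T=\emptyset$ and $R_0=\lceil64\log N\rceil$.
2. Repeat $R_0$ times. Each client regresses the response and the other covariates on the covariates in $T$. It sends the empirical covariances of the residual covariates with the residual response. These vectors are averaged, and the $1600s$ coordinates of largest magnitude join $T$.
3. Each client sends its least squares estimate on $T$. Output the coordinates whose average has magnitude at least $\beta/2$.

### 2.2 Main Results for Federated Screening

**Theorem 2.1.** *Fix $\delta\in(0,1)$. Under Assumption 1, suppose $N\le p$, $n\ge s^{1+\delta}K\log^3p$ and $\beta\ge C_0\log p/\sqrt N$, where $C_0$ is a large constant. With $B=O(p\log^2p)$, the support can be recovered with probability $1-o(1)$:*

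*(a) efficiently, in $O(\log N)$ rounds, by FedScreen;*

*(b) with unlimited local computation, in $\lfloor1/\delta\rfloor+2$ rounds;*

*(c) efficiently, in four rounds, if $\Sigma_1=\dots=\Sigma_K$.*

The proof is in Appendix B.1.

**Remark 2.1.** The condition on $\beta$ is within a factor $O(\sqrt{\log p})$ of the centralized threshold. Parts (b) and (c) build on known ideas (Javanmard and Montanari, 2014; Wang et al., 2017). Their role is to identify the cause of the lower bound below.

## 3. Computational Limits of Federated Support Recovery

Let $G(M,\kappa)$ be the random graph $G(M,1/2)$ with a clique planted on $\kappa$ uniformly chosen vertices. Our only unproved assumption is the planted clique conjecture for circuits.

**Conjecture 1.** For every $c$, all large $M$ and all $\kappa\le\sqrt M/\log M$, no randomized circuit of size $M^c$ distinguishes $G(M,\kappa)$ from $G(M,1/2)$ with error probabilities summing to at most $1/4$.

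Throughout this section, $n\ge s$ and $s^{12}\le p\le s^C$ for a fixed $C$.

### 3.1 Hiding a Link Among Decoys

In our hard instance, the support is split into layers of geometrically decreasing size. Weak correlations between consecutive layers cancel the later layers from the averaged gradient. Given one layer, a client can find a private random half of the next. Its correlations with the layer after that start from the other half, so it has to wait for a round of communication.

An unlimited client can find all the correlations by exhaustive search. We defeat this search by adding decoys, and then show that efficient protocols behave in the same way with and without them.

**Definition 2.** A *block* consists of disjoint index sets $\mathcal T,\mathcal H$ with sizes in $[p/\ell^2,p]$, and numbers satisfying
$$
q\ge\ell^9,\quad q\sqrt n\le m\le s,\quad |\rho|\le\frac{16}m,\quad \frac m4\le\pi_{\mathcal T}|\mathcal T|\le m,\quad \pi_{\mathcal H}|\mathcal H|\le\frac mq .
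$$
A *link* is a pair $u=(a,v)$ with $a\subseteq\mathcal T$ and $v\subseteq\mathcal H$. Under the law $\pi$, indices are included independently at rates $\pi_{\mathcal T}$ and $\pi_{\mathcal H}$. A link is *typical* if $|a|\le2m$ and $|v|\le2m/q$, which holds w.o.p. Let $\mathsf N_c(u)$ be the law of $n$ independent rows from $N(0,\,cI+\rho(av^\top+va^\top))$.

**Proposition 3.1.** *Assume Conjecture 1 and put $L=pq/\ell^6$. For every block there is an efficient randomized map $\mathrm{Mix}$, from multisets of links to matrices, with the following property. Let $u$ be a typical link, and let $\mathcal D$ consist of $\mathrm{Poisson}(L)$ independent links from $\pi$. Every efficient test, even one depending on $u$, has advantage at most $s^{-3/4}$ between $\mathsf N_3(u)$ and $\mathrm{Mix}(\{u\}+\mathcal D)$.*

The proof is in Appendix B.2.

### 3.2 Main Results for Efficient Protocols

**Theorem 3.1.** *Assume Conjecture 1. Let $B\ge p$, $\beta\le n^{-1/2}K^{-1/4}/\ell$ and $q=(B/p)K^3\ell^9$. Suppose $R\ge1$ and*
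$$
4q^{R+1}\le s/\sqrt n. \tag{2}
$$
*For every efficient $R$-round protocol there is an instance satisfying Assumption 1, with $\max_k\|\Sigma_k-4I\|=o(1)$, on which, with probability $1-o(1)$,*
$$
|\widehat S|>p/s^2\qquad\text{or}\qquad |S\setminus\widehat S|\ge \frac{s}{8q^{R+1}}.
$$

The proof is in Appendix B.3. Together with Theorem 2.1, it gives the following separation.

**Corollary 3.1.** *Assume Conjecture 1 and fix $\delta>0$. Let $s^{1+2\delta}\le n\le s^{2-\delta}$ and $\beta=C_0\log p/\sqrt N$. Let $K\ge\ell^9$ and $B/p\ge\log^3p$ both be polylogarithmic in $s$. Efficient support recovery takes*
$$
\Omega(\log s/\log\log s)\quad\text{and}\quad O(\log s)
$$
*rounds. It takes $O(1)$ rounds if local computation is unlimited or the covariances coincide.*

**Remark 3.1.** The lower bound covers any polynomial number of local steps, as well as local Newton steps, debiasing, sketching and forwarding raw samples. It applies even to finding a very large superset of $S$, and therefore to estimating $w^*$ with $\ell_\infty$ error below $\beta/2$.

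**Remark 3.2.** The proof also works with $\ell=s^\epsilon$ for small fixed $\epsilon$. It then needs hardness only for $\kappa\le M^{1/2-\Omega(1)}$. This weaker conjecture still excludes every constant number of rounds in Corollary 3.1.

## 4. Conclusion

In the regime of Corollary 3.1, polynomial-time local computation saves at most a factor $O(\log\log s)$ in rounds over gradient screening, although exhaustive search needs only constantly many rounds. The theorem is conditional on Conjecture 1, needs a large polynomial dimension, and gives only a constant bound when $K$ is a fixed power of $s$. It concerns the support and the $\ell_\infty$ error. We do not prove a corresponding bound for attaining the centralized $\ell_2$ rate.

## References

- Arjevani and Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Bandeira, Kunisky and Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.
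- Bao, Crawshaw, Luo and Liu. Fast composite optimization and statistical recovery in federated learning. ICML, 2022.
- Berthet and Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT, 2013.
- Bolouri. Local epochs, averaging, and variable selection in federated Lasso. arXiv:2609.17685, 2026.
- Braverman, Garg, Ma, Nguyen and Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- Brennan and Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
- Cai and Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist., 2017.
- Fan and Lv. Sure independence screening for ultrahigh dimensional feature space. JRSS B, 2008.
- Fonseca and Nadler. Distributed sparse linear regression under communication constraints. arXiv:2301.04022, 2023.
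- Harsha, Ishai, Kilian, Nissim and Venkatesh. Communication vs. computation. Comput. Complexity, 2007.
- Hirahara and Shimizu. Hardness self-amplification: simplified, optimized, and unified. STOC, 2023.
- Hirahara and Shimizu. Planted clique conjectures are equivalent. STOC, 2024.
- Huang, Pu and Johansson. Achieving linear speedup for composite federated learning. arXiv:2602.03357, 2026.
- Javanmard and Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. JMLR, 2014.
- Jordan, Lee and Yang. Communication-efficient distributed statistical inference. JASA, 2019.
- Kothari, Vempala, Wein and Xu. Is planted coloring easier than planted clique? COLT, 2023.
- Lee, Liu, Sun and Taylor. Communication-efficient sparse regression. JMLR, 2017.
- Ma and Wu. Computational barriers in minimax submatrix detection. Ann. Statist., 2015.
- McMahan, Moore, Ramage, Hampson and Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
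- Montanari. Computational implications of reducing data to sufficient statistics. Electron. J. Statist., 2015.
- Nagda and Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990, 2025.
- Nisan and Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- Wang, Kolar, Srebro and Zhang. Efficient distributed learning with sparsity. ICML, 2017.
- Woodworth, Bullins, Shamir and Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- Yuan, Zaheer and Reddi. Federated composite optimization. ICML, 2021.

## A. Related Work

**Federated Learning.** Yuan et al. (2021), Bao et al. (2022) and Huang et al. (2026) give algorithms for composite problems. Bolouri (2026) studies local epochs and variable selection. The round lower bounds of Woodworth et al. (2021) restrict access to a gradient oracle. Those of Arjevani and Shamir (2015) restrict the form of the iterates when there is more than one round.

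**Distributed Statistical Recovery.** Lee et al. (2017), Wang et al. (2017), Jordan et al. (2019) and Fonseca and Nadler (2023) develop protocols for sparse regression. Braverman et al. (2016) bound the total number of bits needed, regardless of running time. Cai and Guo (2017) use an unknown covariance to conceal regression coefficients, as our instance does.

**Computational Lower Bounds.** Harsha et al. (2007) construct functions with tradeoffs between computation and communication under cryptographic assumptions. Montanari (2015) shows that reducing data to sufficient statistics can destroy tractability. Reductions from planted clique to covariance problems go back to Berthet and Rigollet (2013).

We use several existing techniques:

- Gaussianization of edges (Ma and Wu, 2015) and completion of transformed noise to isotropic noise (Brennan and Bresler, 2020).
- Amplification by embedding a small instance (Hirahara and Shimizu, 2023, 2024), after removing the low-order part of a test (Nagda and Raghavendra, 2025).
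- Pointer chasing (Nisan and Wigderson, 1993).

Proposition 3.1 is a quiet planting result in the sense of Bandeira et al. (2020). Kothari et al. (2023) also correct low-order statistics when planting many structures, with guarantees against low-degree tests.

## B. Proof of Main Results

### B.1 Proof of Theorem 2.1

Split each local sample into $O(\log p)$ batches of size $n'$. Rounding transmitted numbers to $O(\log p)$ bits does not affect the estimates. Each concentration bound below fails with probability $O(p^{-3})$, so all hold together with probability $1-o(1)$. We use the standard fact that, for a $d$-sparse target and $n'\gtrsim d\log p$, the Lasso truncated to its $d$ largest entries has error $O(\sqrt{d\log p/n'})$ (Wainwright, 2019, Chapter 7).

Suppose $T$ is independent of a batch and $|T|\le n'/2$. Projecting out the columns in $T$ leaves $n'-|T|$ independent samples of model (1), with coefficient $\Delta=w^*_{T^c}$. Their covariance is the Schur complement $\Sigma_{k|T}$, whose spectrum lies in $[1,5]$.

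If $T\supseteq S$, then given the designs, the averaged least squares estimate is Gaussian and unbiased, with coordinate variances $O(1/(Kn'))$. Its $\ell_\infty$ error is below $\beta/2$. So one more round finishes the task once $T\supseteq S$.

**(a)** By Bernstein's inequality, the averaged vector $g$ satisfies
$$
\|g-H\Delta\|_\infty\le\beta/8,\qquad H=K^{-1}\textstyle\sum_k\Sigma_{k|T}. \tag{3}
$$
Every unselected coordinate then has $|(H\Delta)_j|\le\|\Delta\|/(8\sqrt s)+\beta/4$. Let $\Delta'$ be the part of $\Delta$ on selected coordinates. Since $\|\Delta\|_1\le\min\{\sqrt s\|\Delta\|,\|\Delta\|^2/\beta\}$,
$$
\|\Delta\|^2\le\langle H\Delta,\Delta\rangle\le5\|\Delta\|\|\Delta'\|+\tfrac38\|\Delta\|^2 .
$$
Each step therefore multiplies $\|\Delta\|^2$ by at most $63/64$. After $R_0$ steps, $\|\Delta\|^2\le1/N<\beta^2$, so $\Delta=0$. Throughout, $|T|=O(s\log p)\le n'/2$.

**(b)** Use $\lfloor1/\delta\rfloor+2$ batches, and suppose $\Delta$ is known to be $d$-sparse. On its projected batch, each client computes a truncated Lasso $\widehat\Delta$ and the sample covariance $\widehat\Sigma$. Using only the design, it searches for a matrix $\Theta$ such that:

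- the diagonal entries of $\Theta\widehat\Sigma\Theta^\top$ are at most $2$;
- all $2d\times2d$ submatrices of $\Theta\widehat\Sigma-I$ have norm $O(\sqrt{d\log p/n'})$.

Bernstein's inequality on a net of sparse vectors shows that $\Sigma_{k|T}^{-1}$ is feasible. The client sends $\widehat\Delta+\Theta X^\top(y-X\widehat\Delta)/(n'-|T|)$.

The average of these messages is $\Delta$, plus conditionally Gaussian noise of $\ell_\infty$ norm below $\beta/4$, plus the average of $(\Theta\widehat\Sigma-I)(\Delta-\widehat\Delta)$. This last vector has norm $O(d\log p/n')$ on any $2d$ coordinates. So at most $O(Kd^2/n)\le ds^{-\delta}$ of its entries exceed $\beta/4$ in magnitude. Selecting the estimates of magnitude at least $\beta/2$ adds at most $2d$ coordinates to $T$ and misses at most $ds^{-\delta}$. After $\lfloor1/\delta\rfloor+1$ rounds, none is missed.

**(c)** First, client 1 broadcasts a truncated Lasso $\widehat w$. Second, every client sends $X^\top(y-X\widehat w)/n'$ for each of $R_0$ fresh batches. The averages are $h^t=\Sigma(w^*-\widehat w)+\xi^t$, with independent centered errors $\xi^t$.

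Third, client 1 simulates the screening steps from $T=\operatorname{supp}\widehat w$ and broadcasts the result. At step $t$, it estimates $\Gamma=\Sigma_{TT}^{-1}\Sigma_{TT^c}$ by least squares on a fresh batch and forms
$$
g=h^t_{T^c}-\widehat\Gamma^\top h^t_T
=\Sigma_{|T}\Delta+(\xi^t_{T^c}-\Gamma^\top\xi^t_T)-(\widehat\Gamma-\Gamma)^\top h_T^t .
$$
The middle term has $\ell_\infty$ norm $O(\log p/\sqrt N)$, because $T$ is independent of $\xi^t$ and $\|\Gamma\|\le5$. The last term is conditionally Gaussian with variances $O(\|h^t_T\|^2/n')$, and $\|h^t_T\|^2=O(s\log^3p/n)$. Its squared $\ell_\infty$ norm is thus $O(s\log^5p/n^2)=O(\log^2p/N)$. Hence (3) holds, and a fourth round finishes. ∎

### B.2 Proof of Proposition 3.1

We describe tests and samplers using real arithmetic. Each matrix finally passed to a circuit contains an independent Gaussian summand of covariance at least $I/2$. Acceptance probabilities are therefore Lipschitz in the other summands, and working with $p^{O(1)}$ bits changes them negligibly.

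For a test $F$, let $\mathbb E_0F$ be its acceptance probability on a standard matrix, and put $D_F(u)=\mathbb E_{\mathsf N_1(u)}F-\mathbb E_0F$. Set $D_F(u)=0$ for atypical $u$. A pair $(i,j)\in\mathcal T\times\mathcal H$ is a link with one index on each side. The next lemma says that an efficient test sees a link essentially only through its pairs. Its proof is deferred to Appendix C.

**Lemma B.1.** *Under Conjecture 1, every efficient test satisfies*
$$
\Big|\mathbb E_{u\sim\pi}D_F(u)-\pi_{\mathcal T}\pi_{\mathcal H}\sum_{i,j}D_F(i,j)\Big|\le s^{4.5+o(1)}p^{-3/2}.
$$

We will add decoys together with *corrections* that cancel the effect of their pairs.

**The sampler.** Let $\mathcal U$ be a multiset of links and $\mathcal C$ a multiset of pairs, called corrections. Let $\Pi$ be the projection orthogonal to the constant vector in $\mathbb R^{\mathcal H}$. Put
$$
\Theta=\rho\sum_{(a,v)\in\mathcal U}av^\top,\qquad \Xi=\rho^2\sum_{(a,v)\in\mathcal U}|a|\,vv^\top,\qquad \mu=1/\ell,\qquad\gamma=\rho/\mu .
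$$
Let $\nu$ be the normalized positive part of the signed measure
$$
2N((\mu,0),I_2)-N((0,\mu),I_2). \tag{4}
$$
The negative part has mass $e^{-\Omega(\ell^2)}$, which is negligible. The law $\nu$ can be sampled by rejection. The sampler proceeds as follows.

1. Draw standard matrices $A,G_1\in\mathbb R^{n\times\mathcal T}$ and $G_2\in\mathbb R^{n\times\mathcal H}$. Draw $Y$ with independent rows $N(0,\Pi(2I-\Xi)\Pi)$.
2. For every $e\in\mathcal C$, draw $f_e\sim N(0,I_n)$ and $(\xi_e,\xi_e')\sim\nu$.
3. For $j\in\mathcal H$, with sums over corrections $e=(i,j)$, set
$$
Q_j=I-\sum_e(\rho^2I+\gamma^2f_ef_e^\top+\gamma^2A_iA_i^\top),\qquad
Z_j=\gamma\sum_e(\xi_ef_e+\xi_e'A_i)+N(0,Q_j).
$$
4. Output $\big(A+\sqrt2G_1,\ (A\Theta+Z)\Pi+Y+\sqrt3G_2(I-\Pi)\big)$.

If $\|\Pi\Xi\Pi\|>1/2$ or some $Q_j\not\succeq I/2$, the sampler aborts and returns a standard matrix.

For $t\in[0,1]$, let $\mathcal U$ consist of $u$ and $\mathrm{Poisson}(tL)$ independent links from $\pi$. Give each pair an independent $\mathrm{Poisson}(tL\pi_{\mathcal T}\pi_{\mathcal H})$ multiplicity in $\mathcal C$. Let $\psi(t)$ be the probability that the given test accepts the output. We define $\mathrm{Mix}(\mathcal U)$ as the sampler with $\mathcal C$ drawn as at $t=1$.

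**The sampler rarely aborts.** For a sum of independent positive semidefinite matrices of dimension at most $p$ and norm at most $b$, the matrix Chernoff inequality bounds the probability of norm at least $x$ by $p2^{-x/b}$, provided $x$ is at least six times the norm of the mean (Tropp, 2012).

A typical link contributes norm $O(1/q)$ to $\Pi\Xi\Pi$. Since $\mathbb E[\Pi vv^\top\Pi]\preceq\pi_{\mathcal H}I$, up to $2L$ decoys contribute a mean of norm $O(L\rho^2m\pi_{\mathcal H})=O(\ell^{-4})$. Hence $\|\Pi\Xi\Pi\|\le1/4$ w.o.p.

Also w.o.p., each column has at most $2m^2/\ell^4$ corrections, and no pair occurs more than $\ell$ times. A standard $n\times d$ matrix has squared norm $O(n+d)$ w.o.p. Thus
$$
\|I-Q_j\|\lesssim\ell^{-4}+\gamma^2\ell\,(n+m^2/\ell^4)=O(1/\ell).
$$
These bounds leave room for one further typical link or correction.

**The starting point.** At $t=0$ the output has independent Gaussian rows. The diagonal covariance blocks are $3I$, and the cross block is $\rho a(\Pi v)^\top$. By Pinsker's inequality, its total variation distance from $\mathsf N_3(u)$ is
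$$
O\big(\sqrt n\,|\rho|\,\|a\|\,\|v-\Pi v\|\big)=O\big(\ell\sqrt{nm/p}\big)\le s^{-4}.
$$

**Adding a link.** Fix $\mathcal U,\mathcal C$ satisfying the bounds above. Define a test $F$ on matrices $(A,C)$ as follows. Run the sampler with the given $A$ and with $Y=C\Pi+Y'$, where $Y'$ has rows $N(0,\Pi(I-\Xi)\Pi)$. Then apply the given test. This is efficient, with $\mathcal U$ and $\mathcal C$ built into the circuit.

A standard input reproduces the current output law. Under $\mathsf N_1(u')$ with $u'=(a',v')$, the matrix $C$ equals $\rho Aa'v'^\top$ plus independent rows $N(0,I-\rho^2|a'|v'v'^\top)$. This reproduces the law with $u'$ added to $\mathcal U$. So adding $u'$ changes the acceptance probability by $D_F(u')$, up to a negligible error.

**Adding a correction.** Consider a new correction $(i,j)$, and replace $\nu$ by (4) at negligible cost. Condition on $A$ and on the variables of the old corrections.

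Under the first Gaussian in (4), the old noise $N(0,Q_j)$ becomes $\rho f+N(0,Q_j-\rho^2I)$. Averaging over the fresh $f$ restores $N(0,Q_j)$. Under the second Gaussian, it becomes $\rho A_i+N(0,Q_j-\rho^2I)$. This has the same effect as adding the link $(i,j)$.

The weights in (4) are $2$ and $-1$. So the correction changes the acceptance probability by $-D_F(i,j)$, up to a negligible error.

**Interpolation.** For bounded $h$ and $V\sim\mathrm{Poisson}(\lambda)$, we have $\frac d{d\lambda}\mathbb Eh(V)=\mathbb E[h(V+1)-h(V)]$. Applying this to the multiplicity of every link and pair gives, up to a negligible error,
$$
\psi'(t)=L\,\mathbb E_{\mathcal U,\mathcal C}\Big[\mathbb E_\pi D_F(u')-\pi_{\mathcal T}\pi_{\mathcal H}\sum_{i,j}D_F(i,j)\Big].
$$
Lemma B.1, $q\le\sqrt s$ and $p\ge s^{12}$ imply $|\psi'(t)|\le s^{-1+o(1)}$. Integrating over $t$ proves the proposition. ∎

### B.3 Proof of Theorem 3.1

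Call an output *successful* if it violates both alternatives in the theorem. We construct a prior under which success has probability $o(1)$.

**The instance.** Put $J=R+2\le\ell$ and $P=\lfloor p/J\rfloor$. Take disjoint layers $V_1,\dots,V_J$ of $P$ coordinates each, and put $m_r=s/(4q^{r-1})$. By (2), $m_J\ge\sqrt n$. Make the following choices independently.

- Each coordinate in a layer joins a pool $\Lambda$ with probability $1/2$.
- Each $i\in\Lambda\cap V_r$ joins $S_r$ with probability $\pi_r=2m_r/P$.
- Each $i\in\Lambda$ receives a fair sign $\epsilon_{k,i}$ for each client $k$.

Let $S=\bigcup_rS_r$. Then $|S|\le s$ and $|S_J|\ge m_J/2$ w.o.p. For $r<J$, define
$$
\mathcal T_{k,r}=\{i\in\Lambda\cap V_r:\epsilon_{k,i}=1\},\qquad
\mathcal H_{k,r}=\{i\in\Lambda\cap V_{r+1}:\epsilon_{k,i}=-1\},
$$
and the true link $u_{k,r}=(a_{k,r},v_{k,r})=(S\cap\mathcal T_{k,r},\,S\cap\mathcal H_{k,r})$.

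Set $\lambda_J=0$, $\lambda_{r-1}=8-\lambda_r/q$ and $\rho_r=-2\lambda_r/m_r$. With $m=m_r$ and rates $\pi_r,\pi_{r+1}$, each $(k,r)$ is w.o.p. a block with a typical true link. The blocks of one client are disjoint. Put
$$
\Gamma_k=4I+\sum_{r<J}\rho_r(a_{k,r}v_{k,r}^\top+v_{k,r}a_{k,r}^\top),\qquad w=2\beta\mathbf 1_S .
$$
Then $\|\Gamma_k-4I\|=O(q^{-1/2})$. On the negligible event that any of these properties fails, the data below may be defined arbitrarily.

The entries of $\Gamma_kw$ are $2\beta(4+\rho_r|v_{k,r}|)$ on $a_{k,r}$ and $2\beta(4+\rho_r|a_{k,r}|)$ on $v_{k,r}$. They are $8\beta$ elsewhere on $S$ and zero outside $S$. Define $g_k$ by replacing the counts $|a_{k,r}|,|v_{k,r}|$ with their means $m_r/2,m_{r+1}/2$. The recursion for $\lambda_r$ gives
$$
g_{k,i}=2\beta\chi_r\epsilon_{k,i}\quad(i\in S_r,\ r\ge2),\qquad\chi_r=4-\lambda_r/q. \tag{5}
$$

Consider the data
$$
y_k\sim N(0,I_n),\qquad X_k=(y_kg_k^\top+Z_k)+W_k, \tag{6}
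$$
where $Z_k$ is standard and $W_k$ has independent rows $N(0,\Gamma_k-I)$.

Put $\xi_k=g_k^\top\Gamma_k^{-1}g_k$. Then (6) is a Gaussian regression with covariance $\Sigma_k=\Gamma_k+g_kg_k^\top$, noise variance $1/(1+\xi_k)$ and coefficient $w_k=\Gamma_k^{-1}g_k/(1+\xi_k)$. The actual instance keeps these covariances and noise variances, but uses the common coefficient
$$
w^*=w/(1+\xi),\qquad \xi=\mathbb E\,g_k^\top w .
$$
Since $\xi\ge0$ and $\xi,\|g_k\|^2=O(s\beta^2)=o(1)$, it satisfies the requirements of the theorem.

We check that (6) is close to this instance. Let $e_k=g_k-\Gamma_kw$. The binomial variances of the counts give $\mathbb E\|e_k\|^2\lesssim J\beta^2/q$. Independence across coordinates gives $\operatorname{Var}(g_k^\top w)\lesssim s\beta^4$. Moreover,
$$
\|w_k-w^*\|\lesssim\|e_k\|+\sqrt s\,\beta\,|g_k^\top w-\xi| .
$$
Write $\eta=n\beta^2$, so that $K\eta^2\le\ell^{-4}$. The expected Kullback–Leibler divergence between the two models is at most a constant times
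$$
N(J\beta^2/q+s^2\beta^6)\le K\eta J/q+K\eta^3=o(1).
$$
We may therefore work with (6).

**Making the responses public.** Fix the responses $y=(y_k)_k$. Let $z_i$ collect column $i$ of $y_kg_k^\top+Z_k$ over all clients. In a layer $r\ge2$, let $Q_0$ be its law for $i\notin S$. Let $Q_1$ be its law for $i\in S$, averaged over the signs. By (5),
$$
\frac{dQ_1}{dQ_0}=\prod_k\cosh(\mu_kh_k)e^{-\mu_k^2/2}\le\exp\Big(\frac12\sum_k\mu_k^2(h_k^2-1)\Big).
$$
Here $\mu_k=2\beta\chi_r\|y_k\|$, and $h_k$ is the component of client $k$'s column along $y_k$. We have $\mu_k^2=O(\eta)$ w.o.p. Under $Q_1$ the exponent then has mean $O(K\eta^2)$. By Bernstein's inequality, it exceeds $\log2$ with probability $e^{-\Omega(\ell^2)}$.

Let $\vartheta=\Pr(i\in\Lambda\mid i\notin S)\le1/2$, and let $Q_2$ be the normalization of $Q_0-\vartheta\min(Q_1,2Q_0)$. Then $\vartheta Q_1+(1-\vartheta)Q_2$ is negligibly close to $Q_0$.

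At negligible cost, we can thus generate $z_i$ in layers $r\ge2$ as follows. For *every* pool coordinate, use the shift (5). For the other coordinates, use $Q_2$. This leaves the law of $W_k$ unchanged, since that law depends only on $S$ and the signs on $S$.

Now condition on $\Omega=(\Lambda,\epsilon,S_1,y,(z_i)_i)$. The sets $S_2,\dots,S_J$ are still obtained by independent sampling from the pool at rates $\pi_r$.

**Inserting decoys.** The matrix $W_k$ consists of independent blocks with laws $\mathsf N_3(u_{k,r})$, and independent noise in its other columns. Replace these blocks one at a time by $\mathrm{Mix}(\{u_{k,r}\}+\mathcal D_{k,r})$, using independent decoys.

For fixed $\Omega$ and $S$, one can efficiently sample the other blocks, run the protocol and check success. By Proposition 3.1, all replacements together change the success probability by at most $KJs^{-3/4}\le qs^{-3/4}=o(1)$. Call the result the *decoy experiment*. It is hard even for unlimited clients, by the next lemma, proved in Appendix D.

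**Lemma B.2.** *In the decoy experiment, every $R$-round protocol satisfies*
$$
\Pr\big(|\widehat S|\le p/s^2,\ \widehat S\cap S_J\ne\emptyset\mid\Omega\big)\le16eK^3R^2B/L+e\pi_Jp/s^2 .
$$

The first term is $O(1/\ell)$, since $L=BK^3\ell^3$. The second is $O(\ell/s)$. As $|S_J|\ge s/(8q^{R+1})$ w.o.p., success has probability $o(1)$ under the prior. It therefore has probability $o(1)$ on some valid instance. ∎

## C. Deferred Proof of Lemma B.1

The first lemma follows the embedding method of Hirahara and Shimizu (2023, 2024).

**Lemma C.1.** *Assume Conjecture 1. For every $c$, all large $M$, all $\kappa\le\sqrt M/\log^2M$ and every test $f$ of size $M^c$,*
$$
\mathbb E_{G(M,\kappa)}f\le40\,\mathbb E_{G(M,1/2)}f+M^{-c}.
$$

*Proof.* Suppose $\alpha=\mathbb E_{G(M,\kappa)}f$ violates the bound. We may assume that $f$ first permutes the vertices at random. Put $M'=\lceil M/\log^2M\rceil$, so that $\kappa\le\sqrt{M'}/\log M'$. Embed a graph $H$ on $M'$ vertices by a random injection, and fill the other edges with fair coins. Let $g(H)$ be the probability that $f$ accepts the result.

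If $H$ has no planted clique, Markov's inequality gives $\Pr(g(H)\ge\alpha/4)\le1/10$.

Suppose $H\sim G(M',\kappa)$. Fix its clique and the restriction of the injection to it. The remaining edges of the large graph are independent fair bits, independent also of the rest of the injection. By symmetry, acceptance still has probability $\alpha$. Conditioning on it gives these bits relative entropy at most $\log(1/\alpha)$.

Each such edge lies in the image of $H$ with probability at most $M'/M$. Shearer's inequality and convexity therefore give
$$
\mathrm{KL}\big(\mathrm{Law}(H\mid\text{accept})\,\|\,\mathrm{Law}(H)\big)\le(M'/M)\log(1/\alpha)=o(1).
$$
The density of the first law relative to the second is $g/\alpha$. By Pinsker's inequality, $g(H)\ge\alpha/2$ with probability $1-o(1)$. Since $\alpha\ge M^{-c}$, polynomially many trials estimate $g$ well enough to contradict Conjecture 1. ∎

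**Lemma C.2.** *Assume Conjecture 1 and put $\zeta=1/(m\ell^6)$. Let $U\subseteq\mathcal T\cup\mathcal H$ satisfy*
$$
\frac m8\le\zeta|U\cap\mathcal T|\le\frac{3m}2,\qquad \zeta|U\cap\mathcal H|\le\frac{3m}{2q}.
$$
*Let $u$ contain each index of $U$ independently with probability $\zeta$. Up to a negligible additive error, every efficient test $f$ of the columns in $U$ satisfies*
$$
\mathbb E_u\big[\mathbf 1\{u\text{ typical}\}\,\mathbb E_{\mathsf N_1(u)}f\big]\le s^{3+o(1)}\,\mathbb E_0f .
$$

*Proof.* Consider a graph on $U\cup\{\star\}$ with a clique planted at rate $\zeta$. It has $M\asymp m^2\ell^6$ vertices, and w.o.p. the clique has size at most $3m\le\sqrt M/\log^2M$. So Lemma C.1 applies after averaging over the clique size.

Put $\mu=1/\ell$, $P_0=N(0,I_2)$ and $P_1=N((\mu,\mu),I_2)$. Map each edge to a sample of $P_1$, and each non-edge to a sample of the normalized positive part of $2P_0-P_1$. A fair bit then yields $P_0$ up to negligible error.

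Use the sample for $\{i,j\}$ as $(G_{ij},G_{ji})$, and one coordinate of the sample for $\{i,\star\}$ as $G_{ii}$. Without a clique, $G$ is standard. If the clique is $a\cup v\cup\{\star\}$, then $G$ is $\mu(a+v)(a+v)^\top$ plus a standard matrix. Both statements hold up to negligible error.

Fix candidate sizes $\kappa_1\le2m$ and $\kappa_2\le2m/q$. Let $\alpha$ be the root nearest zero of
$$
2\alpha+\alpha^2\kappa_1+4\rho^2\kappa_2=0, \tag{7}
$$
so that $|\alpha|=O(1/(mq))$. Let $\Delta$ be diagonal, with entries $\alpha/\mu$ on $U\cap\mathcal T$ and $2\rho/\mu$ on $U\cap\mathcal H$. Draw standard $n\times|U|$ matrices $X^0$ and $Z$. The Gaussian norm bound gives $\|X^0\Delta\|^2=O(\ell^8/q)=o(1)$ w.o.p. Define
$$
X_i=\begin{cases}
X_i^0+X^0\Delta G_i+(I-X^0\Delta^2X^{0\top})^{1/2}Z_i,&i\in U\cap\mathcal T,\\
X^0_i+Z_i,&i\in U\cap\mathcal H.
\end{cases}
$$
Given $X^0$, the noise in the second term and the third term sum to a standard Gaussian vector, independently across $i$. So without a clique, $X/\sqrt2$ is standard.

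If the clique is $a\cup v\cup\{\star\}$, then
$$
X=X^0\big(I+(\alpha a+2\rho v)a^\top\big)+Z',
$$
where $Z'$ is standard and independent of $X^0$. The row covariance is
$$
2I+2\rho(av^\top+va^\top)+(2\alpha+\alpha^2|a|+4\rho^2|v|)\,aa^\top .
$$
When $(|a|,|v|)=(\kappa_1,\kappa_2)$, equation (7) gives $X/\sqrt2\sim\mathsf N_1(u)$.

The vertex $\star$ joins the clique with probability $\zeta$, independently of $u$. Applying Lemma C.1 to $f(X/\sqrt2)$ bounds the contribution of these sizes by $40\zeta^{-1}\mathbb E_0f$, plus a negligible term. Summing over the $O(m^2)$ pairs of sizes proves the lemma. ∎

*Proof of Lemma B.1.* View $F$ as its acceptance probability. Let $F=\sum_IF_I$ be its orthogonal Hoeffding decomposition over the columns of a standard matrix. Each $F_I$ is a signed sum of $2^{|I|}$ conditional expectations of $F$.

Under $\mathsf N_1(a,v)$, any set $I$ of one or two columns is standard unless $I=\{i,j\}$ with $i\in a$ and $j\in v$. In that case $\mathbb EF_I=D_F(i,j)$. Hence, for typical $u$ and any $U\supseteq a\cup v$,
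$$
D_F(u)-\sum_{i\in a,\,j\in v}D_F(i,j)=\mathbb E_{\mathsf N_1(u)}H_U,\qquad H_U=\sum_{I\subseteq U,\,|I|\ge3}F_I . \tag{8}
$$

Generate $u\sim\pi$ in two stages. First draw $U$ at rates $\pi_{\mathcal T}/\zeta$ and $\pi_{\mathcal H}/\zeta$. Then keep each of its indices with probability $\zeta$. The size conditions of Lemma C.2 hold w.o.p. Both first-stage rates are at most $m^2\ell^8/p$, so orthogonality gives
$$
\mathbb E_U\mathbb E_0H_U^2\le(m^2\ell^8/p)^3 .
$$

We also have $H_U=\mathbb E_0[F\mid X_U]-\sum_{I\subseteq U,|I|\le2}F_I$. Thus $|H_U|\le4|U|^2$, and resampling columns estimates $H_U$ to any inverse polynomial accuracy in polynomial time. So an efficient test accepts with probability $H_U^2/(16|U|^4)$, up to any prescribed inverse polynomial error. Applying Lemma C.2 to this test yields
$$
\mathbb E_{U,u}\big[\mathbf 1\{u\text{ typical}\}\,\mathbb E_{\mathsf N_1(u)}H_U^2\big]\le s^{9+o(1)}p^{-3}.
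$$
Average (8) and apply the Cauchy–Schwarz inequality. Atypical links contribute negligibly. ∎

## D. Deferred Proof of Lemma B.2

Fix $\Omega$ and the protocol's coins. Given their true links, the clients' data are independent. For $r\ge2$, the link $u_{k,r}$ has the same law as the decoys in its block. The links of one client are independent, because its blocks are disjoint.

For a transcript $\tau$, let $p_{k,t}(\tau\mid u_k)$ be the probability that client $k$'s data produce its first $t$ messages in $\tau$, when it is given the preceding messages of $\tau$. Given all links, the first $t$ rounds have law $\prod_kp_{k,t}$.

Let $\bar p_{k,t}$ be the average of $p_{k,t}$ over the later links $u_{k,>t}$, and put $h_{k,t}=p_{k,t}/\bar p_{k,t}$. Call $(k,t)$ *bad* if $h_{k,t}>1+1/K$. This event depends only on $u_k$, the first $t-1$ rounds, and client $k$'s message in round $t$.

Fix $(k,t)$. Define an experiment $\mathbb Q$ in which, for $t\ge2$, every other client's links $r\ge t$ are replaced by independent copies. For $t=1$, nothing is replaced. If no pair is bad before round $t$, then $\prod_{k'\ne k}p_{k',t-1}\le e\prod_{k'\ne k}\bar p_{k',t-1}$. Therefore
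$$
\Pr\big((k,t)\text{ is bad, and no pair in an earlier round is bad}\big)\le e\,\mathbb Q(h_{k,t}>1+1/K). \tag{9}
$$

Let $E$ consist of $u_{k,\le t}$ and, if $t\ge2$, the other clients' data. Under $\mathbb Q$, it depends on the support only through $S_1,\dots,S_t$ and $S\cap\mathcal H_{k,t}$. In contrast, $u_{k,>t}$ depends only on $S\cap\mathcal T_{k,t+1}$ and later layers. Hence $E$ and $u_{k,>t}$ are independent.

Let $\mathcal M$ be client $k$'s first $t$ messages. Given $E$, they are a function of its data. The posterior density of $u_{k,>t}$ given $(E,\mathcal M)$, relative to its prior, is $h_{k,t}$. So
$$
\mathbb E_{\mathbb Q}\log h_{k,t}=I(u_{k,>t};\mathcal M\mid E).
$$

Condition further on the numbers of decoys in client $k$'s blocks $r>t$, and let $d$ be their minimum. These counts are independent of the links, so this can only increase the mutual information. For each $l\le d$, collect the $l$-th decoys of these blocks into a tuple.

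These $d$ tuples and the true tuple are independent and identically distributed. Permuting them does not change the law of the data, because $\mathrm{Mix}$ takes multisets as input. Their mutual informations with $\mathcal M$ are therefore equal. By independence, they sum to at most $RB$. Poisson concentration now gives
$$
\mathbb E_{\mathbb Q}\log h_{k,t}\le RB\,\mathbb E\frac1{d+1}\le\frac{2RB}L .
$$

We also have $\mathbb E_{\mathbb Q}h_{k,t}^{-1}\le1$. The function $\log x+x^{-1}-1$ is nonnegative, and is at least $1/(8K^2)$ for $x\ge1+1/K$. By Markov's inequality, (9) is at most $16eK^2RB/L$. Summing over $(k,t)$, a bad pair occurs with probability at most $16eK^3R^2B/L$.

If no pair is bad, then $\prod_kp_{k,R}\le e\prod_k\bar p_{k,R}$. The last product is a transcript law that does not depend on $S_J$. Under it, an output of size at most $p/s^2$ meets $S_J$ with probability at most $\pi_Jp/s^2$. Adding the two bounds proves the lemma. ∎
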